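\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathop{\mathbb{E}}}
\renewcommand{\P}{\mathbb{P}}

\title{Can Stability be Turned into Privacy without a Coupling?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether a generative model can be made insensitive to each of its training examples is a basic question for both privacy and copyright. Elkin-Koren, Hacohen, Livni and Moran showed that this is possible for stable algorithms. If independent samples lead an algorithm to models at expected total variation distance $\alpha$, then a differentially private algorithm generates the same content up to error $\frac{2\alpha}{1+\alpha}+O(\eta)$, for any $\eta>0$. Their proof combines a simultaneous coupling of all models with a private histogram. In this work, we give a proof that uses neither. We train models on disjoint blocks of data and sample from their pointwise trimmed mean, with the amount of trimming chosen at random. Privacy and accuracy each follow from one pointwise inequality. With the same sample complexity, the argument gives error $\alpha+\eta$, in which the term $\alpha$ is optimal.
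\end{abstract}

\section{Introduction}

Generative models are trained on content that their developers often do not own. One proposed safeguard is to require that a model would have behaved in much the same way had any one training example been withheld. Differential privacy \cite{dmns,blm} and near access-freeness (NAF) \cite{vkb} are two formal versions of this requirement.

In comparing the two, Elkin-Koren, Hacohen, Livni and Moran \cite{ehlm} proved a general reduction, which is their main technical result. Suppose that an algorithm produces similar models from independent samples. Then its content can be generated privately, at a cost in data that does not depend on the size of the domain. Their proof trains many models on disjoint blocks and lets each model vote for one piece of content. Independent votes would rarely agree, so the votes are coupled, and then they are counted by a private histogram. Both steps rest on outside theorems. This leads to the question:

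\begin{center}
\emph{Must the models agree on a sample before we can release one privately?}
\end{center}

We show that they need not. Given $k$ models and a piece of content $z$, list the $k$ probabilities that the models assign to $z$. Erase the $t$ largest, add up the rest, and divide by $k$. Replacing one model affects this quantity no more than changing $t$ by one does, and this is true for all $z$ at once. Hence a single noisy integer $t$ hides any one model. Moreover, sampling from the trimmed mean adds at most $t/k$ to the models' average distance from any target. These two observations make up the proof, which is given in full in Appendix~\ref{prf:up}.

\subsection{Related Work}

The proof in \cite{ehlm} uses the coupling of Angel and Spinka \cite{as} and the histogram of \cite{kkmn,bns}. Coupled sampling followed by private aggregation also appears in the work of Ghazi et al.\ \cite{gkm} and Kalavasis et al.\ \cite{kkmv} on private learning. It underlies the Hot PATE sampler of Cohen et al.\ \cite{hot}, and the recent proof by Afzali et al.\ \cite{afzali} that learnable distribution classes are privately learnable. All earlier proofs that we know of the reduction, or of its close variants, take this route.

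The ingredients of our algorithm are not new. Training on disjoint blocks is the sample-and-aggregate method of Nissim et al.\ \cite{nrs}. Vyas et al.\ \cite{vkb} obtain NAF from the pointwise minimum of two models. The closest construction is the consensus sampling of Kalai et al.\ \cite{kkz}, which samples according to the sum of the few smallest probabilities of each output. There the number of terms is fixed, and the goal is safety when some of the models are unsafe.

Comparing neighboring datasets by deleting one more point is also a known idea. It drives the shifted inverse mechanism of Fang et al.\ \cite{fdy}, and related arguments appear in \cite{kl,lrss,pac}. Our noise is the standard truncated geometric distribution; see, e.g., \cite{dvgm}. What we add is the observation that a randomly trimmed mean is already a private sampler, and that it is accurate enough to prove the reduction.

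\section{Random trimming as a substitute for coupling}

We work in the setting of \cite{ehlm}. A \emph{model} is a distribution on a finite set $Z$ of arbitrary size. A generative algorithm $A$ maps a sample $S\in Z^m$ to a model $q^A_S$. If $A$ is randomized, every run uses fresh coins, and expectations include these coins. For a function $f$ on $Z$ we write $f(E)=\sum_{z\in E}f(z)$. With $x_+=\max\{x,0\}$, the total variation distance between two models is
\begin{equation}\label{eq:tv}
\|q-q'\|=\sum_{z}\bigl(q(z)-q'(z)\bigr)_+=1-\sum_z\min\{q(z),q'(z)\}.
\end{equation}

\paragraph{Differential Privacy}
An algorithm $B$ is $(\epsilon,\delta)$-differentially private (DP) if
\[
\P(B(S)\in E)\le e^{\epsilon}\,\P(B(S')\in E)+\delta
\]
for all events $E$ and all inputs $S,S'$ that differ in one point.

\paragraph{From stable models to private content}
Our main statement is Proposition~1 of \cite{ehlm}, with explicit constants and a smaller error.

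\begin{proposition}\label{thm:up}
Let $A$ be a generative algorithm on samples of size $m$. Let $\epsilon>0$ and $\delta,\eta\in(0,1)$, and set
\[
L=\left\lceil\frac{\ln(1/\delta)}{\epsilon}\right\rceil,\qquad k=\left\lceil\frac{2L}{\eta}\right\rceil .
\]
There is an $(\epsilon,\delta)$-DP algorithm $B$ on samples of size $km$ with the following property. For every distribution $D$ and every $\alpha$ such that $\E_{S_1,S_2}\|q^A_{S_1}-q^A_{S_2}\|\le\alpha$ for independent $S_1,S_2\sim D^m$,
\[
\E_{S_A,S_B}\Bigl\|\E[q^B_{S_B}]-q^A_{S_A}\Bigr\|\le\alpha+\eta .
\]
Here $S_A\sim D^m$ and $S_B\sim D^{km}$ are independent, and the inner expectation is over the coins of $B$.
\end{proposition}

This contains the original statement. We may assume $\alpha\le1$, so that $\alpha\le\frac{2\alpha}{1+\alpha}$. The sample size is $km=O\bigl(\frac{m}{\eta\epsilon}\log\frac1\delta\bigr)$, with no hidden logarithms.\footnote{As usual, the asymptotic form assumes $\epsilon=O(\log(1/\delta))$, for instance $\epsilon\le1$ and $\delta\le1/2$. Some such convention is implicit in \cite{ehlm}, whose sample bound tends to zero as $\epsilon$ grows. Proposition~\ref{thm:up} itself holds for every $\epsilon>0$.} The algorithm $B$ does not depend on $D$ or $\alpha$, and it is private on all inputs, whether or not $A$ is stable.

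\paragraph{Distant safe models}
The other formal result of \cite{ehlm} limits what NAF can achieve when two safe models are far apart. Its original proof is already short. We include it for completeness, with a factor of $2$ removed. It follows at once from the identity \eqref{eq:tv}, which also gives the normalizing constant of the pointwise minimum in \cite{vkb}.

\begin{proposition}\label{thm:low}
Suppose that $\|q_1-q_2\|\ge\alpha$, where $\alpha<1$. Then the support of every model $p$ contains a point $z$ with $p(z)\ge\frac{1}{1-\alpha}\min\{q_1(z),q_2(z)\}$.
\end{proposition}

\section{The gap between coupling and trimming}

\subsection{Simplicity}

The argument of \cite{ehlm} has four parts. A coupling theorem provides random variables $X_q\sim q$, one for every model, with
\[
\P(X_q\ne X_{q'})\le\frac{2\|q-q'\|}{1+\|q-q'\|}.
\]
A histogram theorem estimates the frequencies of all votes privately, except with a small failure probability. A distribution is then fitted to these estimates. Finally, a second coupling converts the agreement of votes back into total variation distance.

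Our proof never passes from distributions to votes, so it needs none of these parts. It uses no outside theorem, and in particular no known private mechanism or composition rule. The output distribution has an explicit formula, and privacy is checked from the definition. The accuracy bound holds for every value of the noise, so there is no concentration argument.

\subsection{Sharpness}

The factor $\frac{2}{1+\alpha}$ in the original bound comes from the coupling. The term $\alpha$ that remains cannot be reduced, even without privacy.

To see this, take $m=1$ and $Z=\{0,\dots,N\}$, and let $D$ be uniform on $\{1,\dots,N\}$. On input $x$, let $A$ return the model $q_x$ with mass $a$ at $x$ and mass $1-a$ at $0$. The hypothesis of Proposition~\ref{thm:up} holds with $\alpha=a(1-1/N)$, and every $\alpha\in[0,1)$ arises in this way. For any model $p$, equation \eqref{eq:tv} gives
\[
\|q_x-p\|\ge\tfrac1N\bigl(1-a-p(0)\bigr)+a-p(x),
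\]
and the average of the right side over $x\sim D$ is exactly $\alpha$. This applies to $p=\E[q^B_{S_B}]$ for any $B$, since $S_B$ is independent of $S_A$.

\section{Discussion}

\paragraph{The guarantee concerns one draw}
Our algorithm outputs a point mass at a random piece of content. This loses nothing relative to \cite{ehlm}, whose statement also constrains only $\E[q^B_S]$, the law of one generated item. Indeed, any algorithm satisfying that statement can replace its model by a point mass at one draw from it, and keep both its privacy and its error. Neither result says that repeated draws from a single output model resemble independent draws from $q^A_S$.

\paragraph{The draw is cheap}
In the notation of Appendix~\ref{prf:up}, one can sample from $p_t$ without enumerating $Z$. Draw $z$ from a uniformly chosen block model, keep it with probability $f_t(z)/f_0(z)$, and otherwise return $z_0$. Up to scaling, this is one round of the rejection step in \cite{kkz}. It costs one sample and $k$ probability evaluations.

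\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{thm:low}}

By \eqref{eq:tv}, the numbers $\frac{1}{1-\alpha}\min\{q_1(z),q_2(z)\}$ sum to at most $1$. They therefore cannot exceed $p(z)$ at every point in the support of $p$. \qed

\subsection{Proof of Proposition~\ref{thm:up}}\label{prf:up}

Fix a point $z_0\in Z$, independently of the data. On input $S\in Z^{km}$, the algorithm $B$ does the following.
\begin{enumerate}
\item Run $A$ on the $k$ consecutive blocks of $S$ of size $m$, obtaining models $q_1,\dots,q_k$.
\item Draw $t\in\{0,\dots,2L\}$ with probability $\pi(t)$ proportional to $e^{-\epsilon|t-L|}$. Note that $t\le\eta k<k$.
\item Form the trimmed mean
\[
f_t(z)=\frac1k\,\min_{\substack{I\subseteq\{1,\dots,k\}\\ |I|=k-t}}\ \sum_{i\in I}q_i(z).
\]
Since $f_t\le\frac1k\sum_i q_i$, its total mass is at most $1$. Add the missing mass at $z_0$ to obtain a model $p_t$.
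\item Draw $z\sim p_t$ and output the point mass at $z$.
\end{enumerate}

\paragraph{Privacy}
Let $S$ and $S'$ differ only in block $j$, and use primes for the quantities computed from $S'$. It suffices to prove the privacy inequality with the coins of $A$ fixed, since we can then average over them. Thus $q_i=q_i'$ for all $i\ne j$. For every $z$ and $0\le t<2L$,
\begin{equation}\label{eq:shift}
f_{t+1}(z)\le f'_t(z)\qquad\text{and}\qquad f'_{t+1}(z)\le f_t(z).
\end{equation}
Indeed, take a set $I$ attaining $f'_t(z)$ and delete $j$ from it, or delete any index if $j\notin I$. The remaining $k-t-1$ terms are the same for $S$ and $S'$, and their sum is at most $kf'_t(z)$. The second inequality is symmetric.

The output is determined by $z$, so we need only consider events $E\subseteq Z$. By \eqref{eq:shift},
\begin{align*}
z_0\notin E:&\qquad p_t(E)=f_t(E)\le f'_{t-1}(E)=p'_{t-1}(E) &&\text{for }t\ne0,\\
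z_0\in E:&\qquad p_t(E)=1-f_t(Z\setminus E)\le1-f'_{t+1}(Z\setminus E)=p'_{t+1}(E) &&\text{for }t\ne2L.
\end{align*}
In either case there are a sign $s=\pm1$ and an endpoint $t^*\in\{0,2L\}$ such that $p_t(E)\le p'_{t+s}(E)$ for all $t\ne t^*$. For these $t$ we have $\pi(t)\le e^\epsilon\pi(t+s)$, while $\pi(t^*)=e^{-\epsilon L}\pi(L)\le\delta$. Hence
\[
\sum_t\pi(t)\,p_t(E)\ \le\ \delta+e^\epsilon\sum_{t\ne t^*}\pi(t+s)\,p'_{t+s}(E)\ \le\ \delta+e^\epsilon\sum_t\pi(t)\,p'_t(E).
\]
The first and last sums are the probabilities that $z\in E$ on inputs $S$ and $S'$, so $B$ is $(\epsilon,\delta)$-DP.

\paragraph{Accuracy}
Let $S=S_B$ and $q=q^A_{S_A}$. Fix $t$ and $z$, and let $I$ attain $f_t(z)$. Since $p_t\ge f_t$,
\[
q(z)-p_t(z)\ \le\ \frac tk\,q(z)+\frac1k\sum_{i\in I}\bigl(q(z)-q_i(z)\bigr)\ \le\ \eta\,q(z)+\frac1k\sum_{i=1}^k\bigl(q(z)-q_i(z)\bigr)_+ .
\]
The right side is nonnegative, so it also bounds $(q(z)-p_t(z))_+$. Summing over $z$ gives
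\[
\|q-p_t\|\le\eta+\frac1k\sum_{i=1}^k\|q-q_i\|.
\]
Each block is distributed as $D^m$ and is independent of $S_A$, so $\E\|q-q_i\|\le\alpha$. Finally, $\E[q^B_{S_B}]$ is the average of $p_t$ over the coins of $B$. By the triangle inequality,
\[
\E_{S_A,S_B}\Bigl\|\E[q^B_{S_B}]-q^A_{S_A}\Bigr\|\ \le\ \E\|p_t-q\|\ \le\ \alpha+\eta,
\]
where the middle expectation is over both samples and all coins. \qed

\end{document}
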